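# ON THE TRADE-OFF BETWEEN STEP SIZE AND CONVERGENCE RATE IN BIADMM AND OTHER ALTERNATING METHODS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The bi-alternating direction method of multipliers (BiADMM) ties its primal and dual penalty parameters so that their product is one. We ask whether other algorithms can escape this tie, and what is gained by loosening it. We consider consistent alternating proximal methods with fixed coefficients for minimizing $f+g$, allowing any finite memory and any number of evaluations between alternations. Let $v$ be the geometric mean of the effective primal and dual step sizes, and $r(\theta)$ the convergence factor on two lines at angle $\theta$. Every such method that is stable on all pairs of lines satisfies

$$v+\frac2\pi\int_0^{\pi/2}\frac{\log(1/r(\theta))}{\sin^2\theta}\,d\theta\le2,$$

with equality for ADMM and for BiADMM with any stable pair of penalties. For each $0<v<2$, we then find the best factor that can be guaranteed for all angles above a given $\theta_F$. Its exponent is an elliptic integral. It is approached by methods that converge on every convex problem with a primal-dual solution and satisfy an $\mathcal O(K^{-1})$ ergodic bound. Rates are counted per alternation, and the near-optimal methods use many parallel evaluations in each.

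***Index Terms***: ADMM, bi-alternating direction method of multipliers, operator splitting, optimal convergence rate

## 1. INTRODUCTION

We study the two-block problem

$$\min_{x,z}\ f(x)+g(z)\quad\text{subject to}\quad x=z,\tag{1}$$

with closed, proper, convex $f,g:\mathbb R^q\to\mathbb R\cup\{\infty\}$. The standard way to exploit its structure is ADMM [2], which is a form of Douglas–Rachford splitting [3].

Zhang, Heusdens and Kleijn [1] obtain BiADMM from an augmented primal-dual Lagrangian that contains both the objective functions and their conjugates. They penalize the primal residual with weight $\rho$ and the dual residual with weight $1/\rho$, and suggest that the conjugates should accelerate convergence. The later graph version of the method allows a second weight $\sigma$, and has an $\mathcal O(K^{-1})$ rate if $\rho\sigma\ge1$ [4]. With $\rho\sigma=1$ it is Peaceman–Rachford splitting [5]. Small penalties mean long steps, so the condition $\rho\sigma\ge1$ forbids long primal and long dual steps at once. Is this a defect of one construction, or does it bind every algorithm? And how much can be gained in exchange for shorter steps?

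Earlier answers concern restricted families. Ryu [6] characterized the convergent splittings that store one vector and evaluate each resolvent once. Variants with unequal step sizes or relaxed resolvents are analyzed in [7, 8]. On two subspaces with Friedrichs angle $\theta_F$, ADMM converges with factor $\cos\theta_F$ [9], and this is also its local factor on nondegenerate polyhedral problems [10, 11]. Generalized alternating projections reach $(1-\sin\theta_F)/(1+\sin\theta_F)$ [12], but they apply to feasibility problems. Polynomial filters are studied in [13, 14], and restarts give the optimal order of convergence for linear programs [15].

In this work we drop the restrictions on memory and on the number of evaluations. Theorem 1 shows that step size and damping share a fixed budget. Theorem 2 gives the exact trade-off curve, and approaches it by methods that converge for general convex functions. At the step size of ADMM and for small $\theta_F$, the optimal exponent per alternation is about $1.34\,\theta_F$. ADMM has about $\theta_F^2/2$, and polynomial accelerations of the tied BiADMM have at most about $\theta_F$.

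The lower bounds are in the spirit of Bode's sensitivity integral [16] and of the stability barriers of Jeltsch and Nevanlinna [17]. The construction uses the lattice factorization known from filter banks [18] and quantum signal processing [19]. The additional step needed here is to make that linear factorization valid for nonlinear proximal maps.

## 2. BIADMM WITH UNTIED PENALTIES

### 2.1. Constructing the primal-dual function

We call $(x^*,\lambda^*)$ a *solution* of (1) if $\lambda^*\in\partial f(x^*)$ and $-\lambda^*\in\partial g(x^*)$.

**Assumption 1.** *Problem (1) has a solution.*

With independent penalties $\rho,\sigma>0$, the function of [1] becomes

$$\mathcal L=f(x)+g(z)-f^*(\lambda)-g^*(-\delta)-\delta^Tx+\lambda^Tz+\frac\rho2\|x-z\|^2-\frac\sigma2\|\lambda-\delta\|^2 .$$

For a fixed solution, the convergence measure of [1] is the nonnegative convex function

$$G(x,z,\delta,\lambda)=f(x)+g(z)+f^*(\lambda)+g^*(-\delta)+\langle\lambda^*,z-x\rangle+\langle x^*,\delta-\lambda\rangle .$$

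If $\lambda\in\partial f(x)$ and $-\delta\in\partial g(z)$, Fenchel's equality gives

$$G=\langle x-x^*,\lambda-\lambda^*\rangle+\langle z-x^*,\lambda^*-\delta\rangle.\tag{2}$$

### 2.2. Alternating optimization

Optimizing $\mathcal L$ over $(x,\lambda)$ and then over $(z,\delta)$ gives

$$\begin{aligned}x^+&=\operatorname{prox}_{f/\rho}(z+\delta/\rho),&\lambda^+&=\operatorname{prox}_{f^*/\sigma}(\delta+z/\sigma),\\ z^+&=\operatorname{prox}_{g/\rho}(x^+-\lambda^+/\rho),&\delta^+&=-\operatorname{prox}_{g^*/\sigma}(x^+/\sigma-\lambda^+).\end{aligned}\tag{3}$$

We now define a class of methods that contains (3). An *$f$-stage* is a finite program that forms real linear combinations of stored vectors and evaluates maps $\operatorname{prox}_{\gamma f}$, $\gamma>0$. By Moreau's identity, this includes the proximal maps of $f^*$. All coefficients are independent of $q$, $f$ and $g$. A *$g$-stage* is defined likewise, and a *round* is an $f$-stage followed by a $g$-stage. One iteration of an *alternating method* consists of $N$ rounds and maps $(\mathbb R^q)^m$ to itself.

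Write $\iota_U$ for the indicator function of $U$. A method is *admissible* if it has the following two properties.

- **Consistency.** There are nonzero $X,\Lambda\in\mathbb R^m$ such that $X\otimes x^*+\Lambda\otimes\lambda^*$ is a fixed point for every problem and each of its solutions. For the scalar problems $f=g=0$ and $f=g=\iota_{\{0\}}$ there are no other fixed points.
- **Stability.** The iterates are bounded whenever $f$ and $g$ are indicator functions of lines through the origin of $\mathbb R^2$, possibly the same line.

Let $M(\theta)$ be the iteration matrix for the lines spanned by $(1,0)$ and $(\cos\theta,\sin\theta)$. With $\operatorname{spr}$ denoting the spectral radius, the *convergence factor* per round is

$$r(\theta)=\operatorname{spr}(M(\theta))^{1/N}\le1 .$$

The matrix $M(0)$ is the direct sum of the iteration matrices of the two scalar problems above. By admissibility, each has a simple eigenvalue $1$. For $f=ax^2/2$, $g=0$, the first eigenvalue moves to $1-N\tau_pa+\mathcal O(a^2)$. For $f^*=b\lambda^2/2$, $g^*=0$, the second moves to $1-N\tau_db+\mathcal O(b^2)$. Thus $\tau_p$ and $\tau_d$ are the step sizes of the primal and dual gradient methods that the algorithm imitates on nearly flat problems.

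Rescaling $f$ and $g$ by a common factor changes the ratio of these steps but not their product. We call

$$v=\sqrt{\tau_p\tau_d}$$

the *speed* of the method. Lemma 1 shows that it is real.

### 2.3. Comparison to ADMM and fast-ADMM

Let $R_f=2\operatorname{prox}_f-I$ and $T=R_gR_f$. The fixed points of $T$ are the vectors $x^*+\lambda^*$ [3]. ADMM with unit penalty is $s^+=(s+Ts)/2$. It has $v=1$ and $r(\theta)=|\cos\theta|$.

For $\rho=\sigma=1$, Moreau's identity turns (3) into $s^+=Ts$ with $s=z+\delta$. The tied BiADMM is therefore the Peaceman–Rachford method, which is called fast-ADMM in [1].

For general penalties, put $t=(\rho\sigma)^{-1/2}$. If $f=ax^2/2$ and $g=0$, then $\delta$ vanishes after one iteration, and $z$ is multiplied by

$$\frac{\rho}{\rho+a}-\frac{a}{\rho(1+\sigma a)}=1-\frac{2a}\rho+\mathcal O(a^2).$$

Hence $\tau_p=2/\rho$, and by symmetry $\tau_d=2/\sigma$. On two lines, use coordinates along each line for the primal variables and along its normal for the dual variables. Each half of (3) then acts as

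$$\begin{pmatrix}\cos\theta&-\rho^{-1}\sin\theta\\ \sigma^{-1}\sin\theta&\cos\theta\end{pmatrix},$$

whose eigenvalues are $\cos\theta\pm it\sin\theta$. So (3) is admissible exactly when $\rho\sigma\ge1$, and then

$$v=2t,\qquad r(\theta)=\cos^2\theta+t^2\sin^2\theta.\tag{4}$$

## 3. CONVERGENCE ANALYSIS

Our first result says that the trade-off in (4) cannot be improved at all angles at once.

**Theorem 1.** *Every admissible method satisfies*

$$v+\frac2\pi\int_0^{\pi/2}\frac{\log(1/r(\theta))}{\sin^2\theta}\,d\theta\le2.\tag{5}$$

*Equality holds for ADMM, and for (3) whenever $\rho\sigma\ge1$.*

In particular, no admissible method exceeds the speed of the tied BiADMM. A method that reaches this speed has $r\equiv1$. Also, a method with $v\ge1$ that is better than ADMM at one angle must be worse at another.

Now fix $0<\theta_F<\pi/2$. Put $r_F=\max_{\theta_F\le\theta\le\pi/2}r(\theta)$ and

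$$\eta(v)=2\int_0^{\theta_F}\sqrt{\frac{\big(\sin^2\theta-\frac{v^2}4\sin^2\theta_F\big)_+}{\sin^2\theta_F-\sin^2\theta}}\;d\theta,\qquad0\le v\le2 .$$

This function is continuous and decreasing, with $\eta(0)=\log\frac{1+\sin\theta_F}{1-\sin\theta_F}$ and $\eta(2)=0$.

**Theorem 2.** *Let $0<v_0<2$ and $\epsilon>0$.*

*(a) Every admissible method with $v\ge v_0$ has $r_F\ge e^{-\eta(v_0)}$.*

*(b) There is an admissible method with $v\ge v_0$ and $r_F\le e^{-\eta(v_0)+\epsilon}$ that has the following properties on every problem satisfying Assumption 1. Its iterates $s_k\in\mathbb R^q$ converge to a point $x^*+\lambda^*$. For every solution, after $K=kN$ rounds, a weighted average $\bar w_K$ of the computed points and subgradients satisfies*

$$G(\bar w_K)\le\frac{\|s_0-x^*-\lambda^*\|^2}{2v_0K}.\tag{6}$$

*(c) If $v_0\ge1$, statement (b) holds with $\frac12\eta(2v_0-2)$ in place of $\eta(v_0)$ for a method that uses one proximal evaluation per stage.*

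For $v_0\ge1$, the bound (6) is at least as good as the one obtained for BiADMM in [1] with $\rho=1$.

### 3.1. Lower bounds

The first lemma connects the speed with the behaviour at small complex angles. Let $\Pi_\theta$ be the projector onto the line spanned by $(\cos\theta,\sin\theta)$.

**Lemma 1.** *For an admissible method, $\tau_p\tau_d\ge0$, and $M(\theta)$ has eigenvalues $1\pm iNv\theta+o(\theta)$ as $\theta\to0$ in $\mathbb C$.*

*Proof.* Let $f=ax_1^2/2+x_2^2/(2b)$, and let $g$ be the indicator of the line at angle $\theta$. The proximal maps are

$$J_\gamma=\operatorname{diag}\Big(\frac1{1+\gamma a},\frac b{b+\gamma}\Big)\quad\text{and}\quad\Pi_\theta .$$

The iteration matrix $M(a,b,\theta)$ is analytic near the origin, where it has a semisimple double eigenvalue $1$. Its derivatives in $a$ and $b$ at the origin preserve the two coordinates of $\mathbb R^2$. Its derivative in $\theta$ exchanges them, because conjugation by $\operatorname{diag}(1,-1)$ changes $\theta$ to $-\theta$. By first-order perturbation theory [20], the restriction of $M$ to the corresponding spectral subspace has the matrix

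$$I+\begin{pmatrix}-N\tau_pa&\alpha\theta\\ \beta\theta&-N\tau_db\end{pmatrix}+\mathcal O(|a|^2+|b|^2+|\theta|^2),\tag{7}$$

with real constants $\alpha,\beta$.

For $a,b>0$ and any $x^*,\lambda^*$, the functions $f(\cdot-x^*)+\langle\lambda^*,\cdot\rangle$ and $g(\cdot-x^*)-\langle\lambda^*,\cdot\rangle$ have the solution $(x^*,\lambda^*)$. Their proximal maps are

$$w\mapsto x^*+J_\gamma(w-x^*-\gamma\lambda^*),\qquad w\mapsto x^*+\Pi_\theta(w-x^*+\gamma\lambda^*).$$

By consistency, the program with these maps fixes $X\otimes x^*+\Lambda\otimes\lambda^*$. This identity is analytic in $(a,b)$, so it holds for all small $a,b$. Take

$$a=-b=\tan\theta,\qquad x^*=(\cos\theta,\sin\theta),\qquad\lambda^*=(\sin\theta,-\cos\theta).$$

The two affine maps then equal $J_\gamma$ and $\Pi_\theta$, and the fixed state is nonzero. So $M(\tan\theta,-\tan\theta,\theta)$ has the eigenvalue $1$, and (7) gives $\alpha\beta=-N^2\tau_p\tau_d$.

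For $a=b=0$, the eigenvalues of (7) are $1\pm\theta\sqrt{\alpha\beta}+o(\theta)$. Stability forces $\alpha\beta\le0$. □

We use Vesentini's theorem: the logarithm of the spectral radius of an analytic matrix function is subharmonic [21].

*Proof of Theorem 1.* On two lines, every evaluation in a $g$-stage applies the idempotent $\Pi_\theta$. The whole stage is therefore $C_0\otimes I+C_1\otimes\Pi_\theta$ for constant matrices $C_0,C_1$. The $f$-stages do not depend on $\theta$. Hence $M(\theta)$ is a Laurent polynomial of degree at most $N$ in $\omega=e^{2i\theta}$.

The function $N^{-1}\log\operatorname{spr}(\omega^NM)$ is thus subharmonic in $\omega\in\mathbb C$, and equals $\log r$ on the unit circle. By Lemma 1, its value at $\omega=e^{-2y}$ is at least $(v-2)y+o(y)$ as $y\downarrow0$. Poisson's inequality gives

$$(v-2)y+o(y)\le\frac1\pi\int_{-\pi/2}^{\pi/2}H_y(\theta)\log r(\theta)\,d\theta,\qquad H_y(\theta)=\frac{\sinh2y}{\cosh2y-\cos2\theta}.$$

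We have $\log r\le0$, $r$ is even, and $H_y(\theta)/y\to1/\sin^2\theta$. Dividing by $y$ and applying Fatou's lemma proves (5).

For (4), the substitution $u=\cot\theta$ turns the second term of (5) into

$$\frac2\pi\int_0^\infty\log\frac{u^2+1}{u^2+t^2}\,du=2-2t.$$

For ADMM, this term is half its value at $t=0$, namely $1$. □

The next lemma describes the extremal function for Theorem 2. Put $u_F=\sin^2\theta_F$, $u_v=v^2u_F/4$ and $E_v=[0,u_v]\cup[u_F,1]$.

**Lemma 2.** *For $0<v<2$ there are a probability measure $\nu$ on $E_v$ and a constant $C$ such that $\varphi_v(u)=C+\int\log|u-u'|\,d\nu(u')$ is continuous on $\mathbb C$. It vanishes on $[0,u_v]$, decreases on $[u_v,u_F]$, and equals $-\eta(v)$ on $[u_F,1]$. Moreover,*

$$\frac d{dy}\varphi_v(-\sinh^2y)=2\sqrt{\frac{u_v+\sinh^2y}{u_F+\sinh^2y}}\ \longrightarrow\ v\qquad(y\downarrow0).\tag{8}$$

*Proof.* Let

$$c(u)=\sqrt{\frac{u-u_v}{u(u-u_F)(u-1)}}$$

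be the branch on $\mathbb C\setminus E_v$ that behaves like $1/u$ at infinity. It is negative on $(-\infty,0)$ and on $(u_v,u_F)$. Its boundary values from above on $E_v$ are $-i|c|$. By Cauchy's formula, $c$ is the Cauchy transform of the probability measure $d\nu=|c|\,du/\pi$ on $E_v$.

Set $\varphi_v(u)=\operatorname{Re}\int_0^uc$. The singularities of $c$ are integrable, so $\varphi_v$ is continuous. It is constant on each interval of $E_v$. The substitution $u=\sin^2\theta$ shows that it drops by $\eta(v)$ across the gap, and $u=-\sinh^2y$ gives (8). □

*Proof of Theorem 2(a).* The coefficients of the characteristic polynomial of $M(\theta)$ are even trigonometric polynomials of period $\pi$. They are therefore polynomials in $u=\sin^2\theta$. By Vesentini's theorem for the companion matrix, $\psi(u)=N^{-1}\log\operatorname{spr}M(\theta)$ is subharmonic on $\mathbb C$. It is nonpositive on $[0,1]$. Since $\|M(\theta)\|=\mathcal O(e^{2N|\operatorname{Im}\theta|})$, we have $\psi(u)\le\log|u|+\mathcal O(1)$ at infinity.

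Suppose that $r_F<e^{-\eta(v_0)}$. By continuity of $\eta$, there is $0<v_1<v_0$ with $r_F\le e^{-\eta(v_1)}$. Then $\psi-\varphi_{v_1}$ is nonpositive on $E_{v_1}$, subharmonic elsewhere, and bounded above at infinity. The maximum principle gives $\psi\le\varphi_{v_1}$ everywhere. At $u=-\sinh^2y$ with $y\downarrow0$, Lemma 1 and (8) yield $v\le v_1<v_0$, a contradiction. □

### 3.2. Attaining the bound

We first solve the problem on lines.

**Lemma 3.** *Let $0<v<2$ and $\epsilon>0$. For all large $n$ there is a real Laurent polynomial $P$ of degree at most $n$ such that $P(1)=1$, $|P|\le1$ on the unit circle, and*

$$|2P'(1)/n-v|<\epsilon,\qquad|P(e^{2i\theta})|\le e^{-n(\eta(v)-\epsilon)}\quad(\theta_F\le\theta\le\pi/2).$$

*Proof.* Choose monic polynomials $Q_n$ of degree $n$, with zeros in $[0,1]$, whose normalized zero counting measures converge weakly to $\nu$. For $y>0$ define

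$$P(e^{2i\theta})=\frac{Q_n(\sin^2(\theta-iy))}{Q_n(-\sinh^2y)}.\tag{9}$$

Since $4\sin^2(\theta-iy)=2-e^{2y}\omega-e^{-2y}\omega^{-1}$, this is a real Laurent polynomial with $P(1)=1$.

Put $\Phi_y(\theta)=\varphi_v(\sin^2(\theta-iy))$. The curve $\theta\mapsto\sin^2(\theta-iy)$ avoids $[0,1]$. So, as $n\to\infty$,

$$n^{-1}\log|P(e^{2i\theta})|\to\Phi_y(\theta)-\Phi_y(0)\quad\text{in }C^2,\qquad2P'(1)/n\to\tfrac d{dy}\varphi_v(-\sinh^2y).$$

By Lemma 2, the two displayed conditions of the lemma hold if we fix $y$ small and take $n$ large.

It remains to prove $|P|\le1$. The bounded harmonic function $\Phi_y(\theta)-2y$ is the Poisson integral of $\Phi_0$. This boundary function is even and absolutely continuous, and it is nonincreasing and nonconstant on $[0,\pi/2]$. Therefore

$$\Phi_y'(\theta)=\frac1\pi\int_0^{\pi/2}\Phi_0'(u)\,[H_y(\theta-u)-H_y(\theta+u)]\,du .$$

For $\theta,u\in[0,\pi/2]$, the bracket is at least a positive constant times $\sin2\theta\sin2u$. Hence $\Phi_y'(\theta)\le-c_y\sin2\theta$ with $c_y>0$.

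Both $\Phi_y$ and $n^{-1}\log|P|$ are even about $0$ and about $\pi/2$. By the $C^2$ convergence, their derivatives differ by $o(1)\sin2\theta$. So $|P(e^{2i\theta})|$ decreases on $[0,\pi/2]$ for large $n$. □

**Remark 1.** *With $t=\tanh y$ we have $\sin^2(\theta-iy)=1-\cosh^2y\,(\cos\theta+it\sin\theta)^2$. Thus (9) is a polynomial in an eigenvalue of the untied iteration (3).*

Next we turn linear operations into proximal stages. We say that a list of $k$ vectors has *labels* $\xi,\zeta\in\mathbb R^k$ if it equals $\xi\otimes x^*+\zeta\otimes\lambda^*$ when the method starts from the fixed point of a solution. Let $\Pi_U$ denote the projector onto a subspace $U$.

**Lemma 4.** *Let $C^+$ and $C^-$ be $k\times k$ block diagonal matrices whose blocks are planar rotations. Let $\xi,\zeta\in\mathbb R^k$ satisfy*

$$h=\tfrac12\big(\langle\xi,\zeta\rangle-\langle C^+\xi,C^-\zeta\rangle\big)>0 .$$

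*There is an $f$-stage $w\mapsto w_+$, with $k$ evaluations in two parallel batches, that has the following properties.*

*(i) For $f=\iota_U$ it equals $C^+\otimes\Pi_U+C^-\otimes(I-\Pi_U)$.*

*(ii) If $\lambda^*\in\partial f(x^*)$, it maps $w^*=\xi\otimes x^*+\zeta\otimes\lambda^*$ to $w^*_+=C^+\xi\otimes x^*+C^-\zeta\otimes\lambda^*$. In doing so it evaluates each $\operatorname{prox}_{\gamma f}$ at $x^*+\gamma\lambda^*$.*

*(iii) There are constants $\kappa_j>0$ with sum $h$ such that, for every $w$, the computed pairs $\lambda_j\in\partial f(x_j)$ satisfy*

$$\|w_+-w_+^*\|^2=\|w-w^*\|^2-4\sum_j\kappa_j\langle x_j-x^*,\lambda_j-\lambda^*\rangle .$$

*Proof.* Consider first one vector $w_j$ with scalar labels satisfying $\kappa_j=\xi_j\zeta_j>0$. Computing

$$x_j=\operatorname{prox}_{(\zeta_j/\xi_j)f}(w_j/\xi_j)$$

writes $w_j=\xi_jx_j+\zeta_j\lambda_j$ with $\lambda_j\in\partial f(x_j)$. Replace $w_j$ by $\xi_jx_j-\zeta_j\lambda_j$. This has properties (i)–(iii) for the scalar pair $(C^+,C^-)=(1,-1)$.

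Next let $S=I-2\Gamma$, where $\Gamma$ is an orthogonal projector, and suppose that $\langle\xi,\zeta\rangle>\langle\xi,S\zeta\rangle$. This means that $\langle\Gamma\xi,\Gamma\zeta\rangle>0$. Every real symmetric matrix is orthogonally similar to one with constant diagonal. Apply this to $\xi\zeta^T+\zeta\xi^T$ compressed to the range of $\Gamma$. We obtain an orthonormal basis of that range in which all products $\xi_j\zeta_j$ are positive. Performing the previous operation on these coordinates realizes the pair $(I,S)$.

Finally, put $C=(C^+)^TC^-$. If $S_1$ is block diagonal with planar reflections as blocks, then so is $S_2=CS_1$, and $C=S_2S_1$. As $S_1$ varies, $\langle\xi,S_1\zeta\rangle$ takes every value of modulus at most $\sum_B\|\xi_B\|\|\zeta_B\|$, where $B$ runs over the blocks. That interval contains both $\langle\xi,\zeta\rangle$ and $\langle\xi,C\zeta\rangle$. We can therefore choose $S_1$ with

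$$\langle\xi,\zeta\rangle>\langle\xi,S_1\zeta\rangle>\langle\xi,C\zeta\rangle .$$

Apply the stages for $(I,S_1)$ and $(I,S_2)$, and then multiply by $C^+$. Each of the two stages uses $k/2$ parallel evaluations. □

Replacing $(\zeta,\lambda^*)$ by $(-\zeta,-\lambda^*)$ gives the same lemma for $g$, with the opposite sign in the definition of $h$. We call $h$ the *weight* of the stage. The steps $\zeta_j/\xi_j$ differ in general from one evaluation to another, so the penalties are not tied.

*Proof of Theorem 2(b).* Take $P$ from Lemma 3, with a parameter slightly above $v_0$, a small tolerance and a large $n$. In particular, $P'(1)>0$.

**Step 1: factorization.** Put $p(\omega)=\omega^nP(\omega)$. By the Fejér–Riesz theorem, there is a real polynomial $\hat p$ of degree at most $2n$ with $|p|^2+|\hat p|^2=1$ on the unit circle. There are then planar rotations $O_j$ such that

$$(p,\hat p)^T=O_{2n}D\,O_{2n-1}D\cdots O_1D\,O_0e_1,\qquad D=\operatorname{diag}(\omega,1).\tag{10}$$

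Indeed, consider a real polynomial vector of degree at most $d\ge1$ with unit norm on the circle. Its coefficients of $\omega^d$ and $\omega^0$ are orthogonal. After a rotation, its first entry is divisible by $\omega$ and its second has degree below $d$. Removing the factor $D$ lowers the degree, and induction gives (10).

Let $A_j$ be the angle of $O_{j-1}\cdots O_0$, and set $A_0=0$ and $O_{2n+1}=I$. Since $p(1)=1$, we have $A_{2n+1}\equiv A_{2n+2}\equiv0$ modulo $2\pi$. Differentiating (10) at $\omega=1$ gives

$$p'(1)=\sum_{j=1}^{2n}\cos^2A_j,\qquad P'(1)=\frac12\sum_{j=1}^{2n}\cos2A_j.\tag{11}$$

**Step 2: a linear block.** Let $f=\iota_U$ and $g=\iota_V$ for subspaces $U,V$, so that $T^{-1}=R_fR_g$. Starting from the pair $(s,0)$, apply for $j=0,\dots,2n+1$ the stages

$$\operatorname{diag}(R_f,I)\,O_j\operatorname{diag}(I,R_f)\quad(j\text{ even}),\qquad\operatorname{diag}(I,R_g)\,O_j\operatorname{diag}(R_g,I)\quad(j\text{ odd}).$$

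Then reset the second entry to zero. We call these $n+1$ rounds a *block*.

Between consecutive rotations, the factors combine alternately to $\operatorname{diag}(T,I)$ and $\operatorname{diag}(I,T^{-1})$. This is (10) with every second $D$ divided by $\omega$, followed by one more factor $T$ on the first entry. So the block maps $s$ to $TP(T)s$.

Stage $j$ equals $O_j\otimes\Pi-O_j^T\otimes(I-\Pi)$, where $\Pi$ is $\Pi_U$ or $\Pi_V$. It thus has the form in Lemma 4(i). Starting from $\xi=\zeta=e_1$, the labels before stage $j$ are

$$\xi=(\cos A_j,\sin A_j),\qquad\zeta=(-1)^j(\cos A_j,-\sin A_j).$$

They return to $e_1$ at the end of the block. The weight of stage $j$ is

$$h_j=\tfrac12(\cos2A_j+\cos2A_{j+1})\le1 .$$

By (11),

$$\sum_{j\text{ even}}h_j=\sum_{j\text{ odd}}h_j=1+P'(1)>0.\tag{12}$$

A *plain round* applies $R_f$ and then $R_g$ to both entries. It corresponds to $O_j=I$, and both of its stages have weight $1$.

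**Step 3: making every weight positive.** Some $h_j$ may be negative, so Lemma 4 need not apply to a single block. We overcome this by staggering.

Form $n+1$ copies of $(s,0)/\sqrt{n+1}$, numbered $i=0,\dots,n$. Copy $i$ performs $i$ plain rounds, then $\ell$ blocks, then $n-i$ plain rounds. Treat the simultaneous stages of all copies as a single stage on $2(n+1)$ vectors. Its weight is the average of the individual weights.

In any round, the copies that are inside a block occupy distinct positions of that block. Every other copy contributes $1$, which is at least the weight of any unoccupied position. By (12), the combined weight is at least $(1+P'(1))/(n+1)>0$. Lemma 4 therefore realizes every combined stage for arbitrary convex $f$ and $g$.

At the end, let $\tilde s$ be the sum of the first entries divided by $\sqrt{n+1}$. Finish with one ADMM round, $s^+=(\tilde s+T\tilde s)/2$. The iteration has $N=(\ell+1)(n+1)$ rounds. On subspaces it equals $W(T)$, where

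$$W(\omega)=\tfrac12(1+\omega)\,\omega^{n+\ell}P(\omega)^\ell .$$

The method is admissible with $m=1$ and $X=\Lambda=1$. On two lines, $T$ has eigenvalues $e^{\pm2i\theta}$. Hence

$$r(\theta)=|W(e^{2i\theta})|^{1/N},\qquad v=2W'(1)/N,$$

where the second formula follows from Lemma 1. Lemma 3 gives $v\ge v_0$ and $r_F\le e^{-\eta(v_0)+\epsilon}$ when $n$ and $\ell$ are large.

**Step 4: convergence.** Let $s^*=x^*+\lambda^*$ for any solution. Forming the copies is an isometry. The resets and the final summation are nonexpansive and respect the labels. For the last round,

$$\|s^+-s^*\|^2=\tfrac12\|\tilde s-s^*\|^2+\tfrac12\|T\tilde s-s^*\|^2-\|s^+-\tilde s\|^2 .$$

Together with Lemma 4(iii), this gives

$$\begin{aligned}\|s^+-s^*\|^2\le{}&\|s-s^*\|^2-\|s^+-\tilde s\|^2\\&-4\sum_j\kappa_j\langle x_j-x^*,\lambda_j-\lambda^*\rangle-4\sum_j\kappa_j'\langle z_j-x^*,\lambda^*-\delta_j\rangle,\end{aligned}\tag{13}$$

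where $\lambda_j\in\partial f(x_j)$ and $-\delta_j\in\partial g(z_j)$. All the inner products are nonnegative. By (12), each family of weights sums to

$$\tfrac12+n+\ell(1+P'(1))=W'(1)=vN/2 .$$

By (13), the distance from $s_k$ to each fixed point of $T$ is nonincreasing. Moreover, $s_{k+1}-\tilde s_k=(T\tilde s_k-\tilde s_k)/2$ tends to zero. So $(s_k)$ has a cluster point fixed by $T$, and the whole sequence converges to it.

Finally, sum (13) over $k$ iterations. Average the pairs $(x_j,\lambda_j)$ with weights $\kappa_j$ and the pairs $(z_j,\delta_j)$ with weights $\kappa_j'$. Since $G$ is a convex function of $(x,\lambda)$ plus a convex function of $(z,\delta)$, (2) and Jensen's inequality give (6). □

*Proof of Theorem 2(c).* Apply Lemma 3 with a parameter slightly above $2v_0-2$, and form (10). Put $c_j=\cos A_j$ for $1\le j\le2n$. If some $c_j$ vanishes, perturb the rotations slightly while keeping their product. This preserves $p(1)=1$ and $|p|\le1$, and changes the other estimates arbitrarily little.

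Run (10) on $(s,0)$, replacing the $j$th factor $D$ by

$$(w_1,w_2)\mapsto(c_jT(w_1/c_j),\,w_2).$$

At this point $w_1$ has labels $(c_j,c_j)$. So this is one round with one evaluation per stage, and both stages have weight $c_j^2$. Keep the first output and append an ADMM round.

Now $N=2n+1$ and $W=(1+\omega)p/2$. By (11), the weights again sum to $W'(1)$, so Step 4 applies unchanged. For large $n$, the speed $1+2P'(1)/(2n+1)$ is at least $v_0$. Also $r_F\le\max_{\theta_F\le\theta\le\pi/2}|p(e^{2i\theta})|^{1/(2n+1)}$, which gives the stated exponent. □

## 4. APPLICATION TO POLYHEDRAL PROBLEMS

Let $f$ and $g$ be polyhedral, as in linear programming or basis pursuit. A solution is *strictly complementary* if $\lambda^*\in\operatorname{ri}\partial f(x^*)$ and $-\lambda^*\in\operatorname{ri}\partial g(x^*)$. Let $U$ and $V$ be the orthogonal complements of the direction spaces of $\partial f(x^*)$ and $\partial g(x^*)$. For basis pursuit, $U$ is the coordinate subspace of the support and $V$ is the kernel of the measurement matrix.

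**Corollary 1.** *Run the method of Theorem 2(b) on a polyhedral problem satisfying Assumption 1. Suppose that its limit $s^*=x^*+\lambda^*$ is strictly complementary and that all nonzero principal angles between $U$ and $V$ are at least $\theta_F$. Then, for all large $k$,*

$$\|s_{k+1}-s^*\|\le e^{-N(\eta(v_0)-\epsilon)}\|s_k-s^*\| .$$

*Proof.* Near $(x^*,\lambda^*)$, the graph of $\partial f$ coincides with $(x^*+U)\times(\lambda^*+U^\perp)$. Hence $\operatorname{prox}_{\gamma f}(w)=x^*+\Pi_U(w-x^*-\gamma\lambda^*)$ near $x^*+\gamma\lambda^*$, and similarly for $g$. By Lemma 4(ii) and convergence, all evaluations eventually take place in these neighbourhoods.

The error is then multiplied by $W(T_0)$, where $T_0=(2\Pi_V-I)(2\Pi_U-I)$. This matrix is orthogonal, and its eigenvalues other than $1$ are of the form $e^{\pm2i\theta}$ with $\theta_F\le\theta\le\pi/2$. Since the error tends to zero, it has no component for the eigenvalue $1$. □

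Pairs of lines are themselves problems of this type. By Theorem 2(a), no admissible method with $v\ge v_0$ can guarantee an exponent above $\eta(v_0)$ on this class.

### 4.1. Comparison of exponents

Consider any acceleration of the tied BiADMM or of ADMM that, on subspaces, produces $W(T)s_0$ after $N$ rounds. Here $W$ is a prescribed real polynomial of degree at most $N$ with $W(1)=1$. This covers relaxation, inertia, and averaging or Halpern iteration with scheduled restarts.

Then $|W(e^{2i\theta})|^2$ is a polynomial of degree at most $N$ in $u=\sin^2\theta$, with value $1$ at $u=0$. By Chebyshev's extremal property, its maximum on $[u_F,1]$ is at least $1/\cosh(N\eta(0))\ge e^{-N\eta(0)}$. Such a method therefore has exponent at most $\eta(0)/2$. Theorem 2(c) with $v_0=1$ approaches this value.

As $\theta_F\to0$,

$$\frac{\eta(v)}{\theta_F}\to2\int_{v/2}^1\sqrt{\frac{u^2-v^2/4}{1-u^2}}\,du ,$$

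which gives the following leading terms.

| Method | Speed | Exponent $\log(1/r_F)$ |
|---|---|---|
| BiADMM with $\rho\sigma=1$ | $2$ | $0$ |
| ADMM | $1$ | $\theta_F^2/2$ |
| BiADMM with $\rho\sigma=4$ | $1$ | $3\theta_F^2/4$ |
| Any polynomial in $T$ | any | at most $\theta_F$ |
| Optimum of Theorem 2 for $v_0=1$ | at least $1$ | $1.34\,\theta_F$ |
| Optimum of Theorem 2 as $v_0\to0$ | positive | $2\theta_F$ |

For every $\theta_F$, the limit $v_0\to0$ gives exactly the factor $(1-\sin\theta_F)/(1+\sin\theta_F)$ of [12]. The optimal rate of generalized alternating projections can thus be approached by methods that solve general convex problems.

## 5. CONCLUSION

The condition $\rho\sigma\ge1$ of BiADMM is one case of a limit that holds for all admissible alternating methods: speed and damping share the budget (5). We have determined the exact trade-off between speed and the rate above a given angle, and approached it with globally convergent methods. Additional proximal evaluations with untied penalties can nearly double the best exponent available from polynomials in the tied iteration.

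The results concern fixed coefficients and count alternations. The methods are tuned to a lower bound $\theta_F$ on the angle, although their convergence does not depend on that bound being correct. Those of Theorem 2(b) use up to $2(n+1)$ evaluations per stage, with $n$ growing as $\epsilon\to0$. We do not know whether two evaluations per stage, as in BiADMM, suffice to approach the whole curve.

## 6. REFERENCES

[1] G. Zhang, R. Heusdens, and W. B. Kleijn, "On the Convergence Rate of the Bi-Alternating Direction Method of Multipliers," in *Proc. ICASSP*, 2014.

[2] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed Optimization and Statistical Learning via the Alternating Direction Method of Multipliers," *Found. Trends Mach. Learn.*, vol. 3, 2011.

[3] P.-L. Lions and B. Mercier, "Splitting Algorithms for the Sum of Two Nonlinear Operators," *SIAM J. Numer. Anal.*, vol. 16, 1979.

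[4] G. Zhang and R. Heusdens, "Distributed Optimization Using the Primal-Dual Method of Multipliers," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 4, 2018.

[5] T. Sherson, R. Heusdens, and W. B. Kleijn, "Derivation and Analysis of the Primal-Dual Method of Multipliers Based on Monotone Operator Theory," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 5, 2019.

[6] E. K. Ryu, "Uniqueness of DRS as the 2 Operator Resolvent-Splitting and Impossibility of 3 Operator Resolvent-Splitting," *Math. Program.*, vol. 182, 2020.

[7] M. Santamaria, "Sharp Convergence of Extended Douglas–Rachford Splitting with Variable Relaxation," arXiv:2611.29137, 2026.

[8] L. Briceño-Arias, F. Roldán, and A. Taylor, "Douglas–Rachford Algorithm with Relaxed Resolvents," arXiv:2611.21377, 2026.

[9] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang, "The Rate of Linear Convergence of the Douglas–Rachford Algorithm for Subspaces is the Cosine of the Friedrichs Angle," *J. Approx. Theory*, vol. 185, 2014.

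[10] L. Demanet and X. Zhang, "Eventual Linear Convergence of the Douglas–Rachford Iteration for Basis Pursuit," *Math. Comp.*, vol. 85, 2016.

[11] J. Liang, J. Fadili, and G. Peyré, "Local Convergence Properties of Douglas–Rachford and Alternating Direction Method of Multipliers," *J. Optim. Theory Appl.*, vol. 172, 2017.

[12] M. Fält and P. Giselsson, "Optimal Convergence Rates for Generalized Alternating Projections," arXiv:1703.10547, 2017.

[13] D. Zheng and S. Chen, "Polynomial Acceleration of Alternating Projections: Chebyshev Acceleration, Convergence Rates, and Retractions," arXiv:2610.06150, 2026.

[14] "PAPF: Phase-Aware Polynomial Filtering for Fixed-Point Acceleration," arXiv:2612.41684.

[15] D. Applegate, O. Hinder, H. Lu, and M. Lubin, "Faster First-Order Primal-Dual Methods for Linear Programming Using Restarts and Sharpness," *Math. Program.*, vol. 201, 2023.

[16] H. W. Bode, *Network Analysis and Feedback Amplifier Design*, Van Nostrand, 1945.

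[17] R. Jeltsch and O. Nevanlinna, "Stability of Explicit Time Discretizations for Solving Initial Value Problems," *Numer. Math.*, vol. 37, 1981.

[18] P. P. Vaidyanathan, *Multirate Systems and Filter Banks*, Prentice Hall, 1993.

[19] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, "Quantum Singular Value Transformation and Beyond," in *Proc. STOC*, 2019.

[20] T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966.

[21] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
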